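# Self-Correction Amplifies Fresh Noise: A Doubling Law for Parallel Rank-1 Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel rank-1 deflation, the core of AdaPaD [1], each worker fits one component after subtracting its predecessors' estimates from the previous round. On a fixed data set this corrects early errors at no statistical cost. In fine-tuning, however, every round brings a new batch, and the rank grows until a budget is spent. We ask what self-correction does to noise that is redrawn each round. In high-dimensional Gaussian regression with exact rank-1 solves, we identify the number $q$ of components that the method finds. For every non-square layer in which these components are strong enough, the squared error with $q+s$ workers grows as $\Theta(4^s/\sqrt s)$. For sequential deflation it grows at most linearly in $s$. Weaker components are never found, even if the SVD of one batch detects them. Square layers have quadratic growth in the strong-signal limit. In fixed dimensions, the risk of $r$ workers is $4^{r-o(r)}$ for every signal and every positive noise level.

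## 1 Introduction

Low-rank adaptation [2] fine-tunes a weight matrix through an update of small rank. AdaPaD, due to Su, Liao and Kyrillidis [1], assigns each rank-1 term of the update to a worker. In every round, a worker rebuilds its target from the latest outputs of the workers before it. The targets improve as those outputs converge, a property called *self-correction*. With one noisy data set reused in all rounds, the method has the same statistical floor as sequential deflation [1, Theorem 4].

The fine-tuning procedure [1, Algorithm 2] differs from this setting in two ways. It draws new mini-batches each round, so a worker subtracts estimates that were fitted to other noise than the noise it sees. It also adds components until a budget is exhausted, so a module may get more of them than its signal requires. What do the surplus workers learn?

**Key insight: a worker cannot tell stale error from signal.** The estimation error of a recovered component is a rank-2 matrix, which we call its *ghost*. The ghost is independent of the next batch, and it always lies above that batch's detection threshold. A surplus worker therefore fits it. The correction arrives one round late, when the ghost has been redrawn, so it adds to the error. The next worker fits this larger error. We prove that this nonlinear process organizes itself into an oscillation whose amplitude asymptotically doubles with each worker.

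**Contributions.**

- **C1. A detection rule** (Proposition 1, Theorem 2). A component is found if it is stronger than the ghost of the previous one. For strong predecessors, this raises the detection threshold from $\beta^{1/4}$ to $1$, where $\beta<1$ is the aspect ratio of the layer.
- **C2. The doubling law** (Theorem 2, Corollary 3). We prove matching upper and lower bounds of order $4^s/\sqrt s$ on the error caused by $s$ surplus workers. Logarithmically many of them make the adapter worse than no adapter in spectral norm, even with the projection step of [1].
- **C3. Other regimes** (Theorems 4 and 5). We compute the strong-signal limit for square layers, and the exact exponential rate of the risk in all fixed dimensions.

**Related work.**

*Deflation-based methods.* Vandchali, Liao and Kyrillidis [3] bound the propagation of solver errors in sequential deflation. Model-parallel eigenvector computation was developed in EigenGame [4] and in parallel deflation for PCA [5]. The latter proposes a mini-batch variant, but the guarantees in [1, 3, 5] concern a fixed target. To our knowledge, neither the fresh-batch error of parallel deflation nor a statistical separation from sequential deflation was known.

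*Spiked random matrices.* Our random matrix input is the theorem of Benaych-Georges and Nadakuditi [6]. The $2\times2$ description of the error of one component, and its Frobenius norm, appear in Gavish and Donoho [7, 8]. Tracking an iteration through limiting inner products is in the spirit of state evolution [9]. The new part is the analysis of the resulting recursion over arbitrarily many workers.

*Amplification in chains.* Variance growth along a chain of agents is known as the bullwhip effect [10, 11] and as string instability [12]. The one-feature example in Section 3 is a linear instance. For matrices, each worker chooses a direction through an SVD, and amplification depends on whether these choices align. Theorem 4 shows that they need not.

## 2 Background and Problem Setup

**Low-Rank Regression on Fresh Batches.** In round $\ell$, all workers see $Y_\ell=W^\star X_\ell+\mathcal E_\ell$, with $W^\star\in\mathbb R^{m\times d}$ and $X_\ell\in\mathbb R^{d\times n}$. The designs are deterministic and whitened, $X_\ell X_\ell^\top=nI$. All noise entries are independent $\mathcal N(0,\varepsilon^2)$ variables, with $\varepsilon>0$. Then
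$$\|Y_\ell-MX_\ell\|_F^2=n\|W^\star+\mathcal E_\ell X_\ell^\top/n-M\|_F^2+\text{const}.$$
Transposing this matrix problem if necessary, we take $m\ge d$. We measure all matrices in units of $\varepsilon\sqrt{m/n}$. Batch $\ell$ then becomes
$$W+G_\ell,\qquad W=\sum_{i=1}^{r^\star}\sigma_i\,u_i^\star\otimes v_i^\star,$$
where the $G_\ell$ are independent and have i.i.d. $\mathcal N(0,1/m)$ entries.

We write $x\otimes y=xy^\top$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\operatorname{top}(M)$ for a best rank-1 approximation of $M$.

### 2.1 Assumptions

**Assumption 1 (Exact rank-1 solves).** Each active worker returns a best rank-1 fit to its current target.

**Assumption 2 (Proportional limit).** We let $m\to\infty$ with $d/m\to\beta\in(0,1]$. The number of workers and the values $\sigma_1>\dots>\sigma_{r^\star}>0$ stay fixed, and $\sigma_1>\beta^{1/4}$.

Assumption 1 is in force throughout. It is the ideal case of the contraction assumption in [1], so none of the error below comes from an inaccurate solver. The value $\beta^{1/4}$ is the threshold above which the SVD of one batch detects a component [6].

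## 3 The Algorithm on Fresh Batches

**Base Algorithm.** Run Algorithm 1 of [1] with batch $\ell$ in round $\ell$. Worker $k$ is active for $\ell\ge k$ and outputs
$$P_{k,\ell}=\operatorname{top}(R_{k,\ell}+G_\ell),\qquad R_{k,\ell}=W-\sum_{j<k}P_{j,\ell-1}.\tag{1}$$
As in the experiments of [1], we omit the projection step. It returns in Corollary 3.

The output $P_{k,\ell}$ is a fixed function of $G_{\ell-k+1},\dots,G_\ell$. Hence the law of
$$\mathrm{Err}_r=\Big\|W-\sum_{k\le r}P_{k,\ell}\Big\|_F^2$$
is the same for all $\ell\ge r$, and more rounds do not reduce it. Under Assumption 2, we write $\mathrm{err}_r$ for its limit in probability.

**One Feature.** If $d=1$, then $\operatorname{top}$ is the identity. In that case $R_{r+1,\ell}+G_\ell$ is the $r$-th backward difference of the sequence $W+G_\ell$, and $\mathbb E\,\mathrm{Err}_r=\binom{2r}{r}-1$. The question is whether this survives when each worker captures only one direction out of many.

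**Ghosts.** A component of strength $\theta>\beta^{1/4}$ leaves an error whose limiting spectral norm $g(\theta)$ satisfies (Appendix A)
$$2g(\theta)^2=1+\beta+\frac{3\beta}{\theta^2}+\sqrt{(1-\beta)^2+\frac{2\beta(1+\beta)}{\theta^2}+\frac{5\beta^2}{\theta^4}}.\tag{2}$$
The function $g$ decreases strictly to $1$ as $\theta\to\infty$. In particular, $g(\theta)>\beta^{1/4}$.

Put $\sigma_{r^\star+1}=0$, and let $q$ be the first index with $\sigma_{q+1}\le g(\sigma_q)$. We exclude the tie $\sigma_{q+1}=g(\sigma_q)$. Workers beyond the $q$-th are called *surplus*. The components other than the $q$-th will contribute the error
$$F=\sum_{i<q}\Big(1+\beta+\frac{3\beta}{\sigma_i^2}\Big)+\sum_{i>q}\sigma_i^2 .$$

## 4 Theoretical Guarantees

**Scope.** All statements except Theorem 5 use Assumption 2, and they include the existence of the limits involved. Proofs are in Appendix B.

**Proposition 1 (Detected components).** For $k\le q$, the output of worker $k$ has the same limiting singular value and overlaps with $u_k^\star,v_k^\star$ as the $k$-th SVD component of one batch. Moreover, $\mathrm{err}_q=F+1+\beta+3\beta/\sigma_q^2$.

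**Main Result.** From worker $q+1$ on, the method departs from the SVD.

**Theorem 2 (Doubling law).** For every $\beta\in(0,1)$ there are constants $\sigma_0\ge1$ and $c,C>0$, depending only on $\beta$, such that the following holds whenever $\sigma_q\ge\sigma_0$.

1. For every $s\ge0$,
$$c\,\frac{4^s}{\sqrt{s+1}}\ \le\ \mathrm{err}_{q+s}-F\ \le\ C\,\frac{4^s}{\sqrt{s+1}} .$$
2. For every $i>q$ and every worker $k$, both $P_{k,\ell}v_i^\star$ and $P_{k,\ell}^\top u_i^\star$ tend to zero in probability.

There is an absolute constant $\beta_0>0$ such that $\sigma_0=1$ works for all $\beta\le\beta_0$.

**Remark 1 (Interpretation).** Suppose that $W$ has some strong components and that the others have strength in $(\beta^{1/4},1]$. The SVD of one batch detects all of them. Parallel deflation misses the weak ones, however many workers it has. Strengths scale as $\sqrt n$, so detecting the next component takes batches at least $\sqrt{m/d}$ times as large as the SVD needs.

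**Corollary 3 (Projection does not prevent the blow-up).** In the setting of Theorem 2, project every output onto the Frobenius ball of radius $Q\in[2\sigma_1,\infty]$, as in [1, Assumption 3]. For some
$$s=\log_2\sigma_1+\tfrac14\log_2\log_2(2\sigma_1)+O_\beta(1),$$
we have $\|W-\sum_{k\le q+s}P_{k,\ell}\|>\|W\|$ with probability tending to one.

**Square Layers.** When $\beta=1$, the ghost of a strong component is barely detectable. The surplus workers still copy one another, but their outputs do not align.

**Theorem 4 (Quadratic law).** Let $\beta=1$, $x_0=2$ and $x_{k+1}=x_k+1/x_k$. For each fixed $s\ge1$,
$$\lim_{\sigma_q\to\infty}(\mathrm{err}_{q+s}-F)=2+\sum_{k<s}x_k^2=s^2+O(s\log(s+1)).$$

**Fixed Dimensions.** For the expected error, the base $4$ requires no condition on the shape or the signal.

**Theorem 5 (Universal exponent).** Fix any $m$, $d$ and $W$. There is a constant $C$ such that, for all sufficiently large $r$,
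$$4^r\exp\big(-C\sqrt r\log^{3/2}r\big)\le\mathbb E\,\mathrm{Err}_r\le4^r\big(\|W\|_F^2+d\big).$$

**Comparison with Sequential Deflation.** If $P=\operatorname{top}(R+G)$, then $\langle R+G,P\rangle=\|P\|^2$. Hence
$$\|R-P\|_F^2=\|R\|_F^2-\|P\|^2+2\langle G,P\rangle\le\|R\|_F^2+\|G\|^2 .$$
Since $\|G\|\to1+\sqrt\beta$, this gives the first row of the table below. On one reused batch, parallel deflation coincides with sequential deflation after $r$ rounds. The exponential cost thus needs both stale estimates and fresh noise.

| Error added by $s$ surplus components | One reused batch | Fresh batches |
|---|---|---|
| Sequential | at most $(1+\sqrt\beta)^2s$ | at most $(1+\sqrt\beta)^2s$ |
| Parallel | at most $(1+\sqrt\beta)^2s$ | $\Theta(4^s/\sqrt s)$ under Theorem 2 |

## 5 Discussion and Conclusion

Rebuilding targets from the latest estimates removes errors that persist across rounds, and it amplifies errors that are redrawn. A change of schedule avoids the problem. In round $\ell$, let worker $k$ process batch $\ell-k+1$ and subtract the outputs that its predecessors produced on that same batch. All workers stay busy, and the outputs belonging to one batch form its truncated SVD. The price is storing the last $r$ batches and the outputs computed on them.

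**Limitations and future work.** We treat one linear layer with whitened inputs and Gaussian noise, and we make no claim about the language-model experiments in [1]. The constants $\sigma_0$ and $\beta_0$ are not explicit. The high-dimensional growth rate in $s$ remains open for $\sigma_q<\sigma_0$, and for $\beta=1$ at a fixed signal strength. Inexact solvers average over several batches and may lower the base of the exponential. Our theorems do not cover them.

## A Background Perturbation Results

**Weyl and Wedin.** A perturbation $\Xi$ moves each singular value by at most $\|\Xi\|$. If the top two singular values differ by $\Delta\ge4\|\Xi\|$, then it moves the top singular vectors by at most $C\|\Xi\|/\Delta$, up to a common sign.

For $\theta>\beta^{1/4}$, define positive numbers $\rho,c_L,c_R$, which are functions of $\theta$, by
$$\rho^2=\theta^2+1+\beta+\frac\beta{\theta^2},\qquad 1-c_L^2=\frac{\theta^2+\beta}{\theta^2(\theta^2+1)},\qquad 1-c_R^2=\frac{\beta(\theta^2+1)}{\theta^2(\theta^2+\beta)} .$$
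All three increase with $\theta$, and $\rho>1+\sqrt\beta$.

**Theorem 6 ([6, Theorems 2.8 and 2.9, Section 3.1]).** Let $G$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $d/m\to\beta$, so that $\|G\|\to1+\sqrt\beta$. Let $R$ have fixed rank and fixed singular values. Suppose that its top singular value $\theta>\beta^{1/4}$ is simple, with singular vectors $\bar u,\bar v$.

Then the top singular value of $R+G$ tends to $\rho$, and the second has a smaller limit. With a suitable common sign, the top singular vectors $u,v$ of $R+G$ have projections $c_L\bar u+o(1)$ and $c_R\bar v+o(1)$ on the column and row spaces of $R$.

By conditioning and Wedin's bound, this also holds in probability for a random $R$ of bounded rank that is independent of $G$ and whose singular values converge to such constants.

Direct calculation gives
$$\rho c_Lc_R=\theta-\beta/\theta^3,\qquad\rho c_R-\theta c_L=c_L/\theta,\qquad\rho c_L-\theta c_R=\beta c_R/\theta.\tag{3}$$
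Consider the two limiting squared singular values of the ghost $\theta\bar u\otimes\bar v-\rho u\otimes v$. Their sum is
$$\theta^2+\rho^2-2\theta\rho c_Lc_R=1+\beta+3\beta/\theta^2,\tag{4}$$
and their product is $\theta^2\rho^2(1-c_L^2)(1-c_R^2)=\beta\rho^2/\theta^2$. Solving the quadratic gives (2) and shows that the two values are distinct.

## B Complete Proofs

We first pass to a deterministic recursion. We then show that an aligned state of this recursion is stable (Lemma 8), bound its growth (Lemma 9), and prove that the strong-signal orbit reaches it (Lemma 10).

### B.1 The Limit System

Write $\approx$ for equality up to a term that vanishes in probability.

**Lemma 7 (Overlap rules).** Let $R,R'$ be as in Theorem 6, and mark the quantities of $R'$ and $R'+G$ by primes. Let $x,y$ be bounded vectors, with $(R,R',x,y)$ independent of $G$. Then:

- **(R1)** $\langle u,x\rangle\approx c_L\langle\bar u,x\rangle$ and $\langle v,y\rangle\approx c_R\langle\bar v,y\rangle$.
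- **(R2)** $\langle u,u'\rangle\approx A_L\langle\bar u,\bar u'\rangle+B_L\langle\bar v,\bar v'\rangle$ and $\langle v,v'\rangle\approx A_R\langle\bar v,\bar v'\rangle+B_R\langle\bar u,\bar u'\rangle$. The coefficients lie in $[0,1]$ and depend only on $\theta,\theta',\beta$. Moreover, $A_R\ge c_Rc_R'$.
- **(R3)** $\langle u,Gy\rangle\approx(c_L/\theta)\langle\bar v,y\rangle$ and $\langle v,G^\top x\rangle\approx(\beta c_R/\theta)\langle\bar u,x\rangle$.

*Proof.* The singular vector equations and Theorem 6 give
$$\rho u-Gv\approx\theta c_R\bar u,\qquad\rho v-G^\top u\approx\theta c_L\bar v.\tag{5}$$
Solving them,
$$u\approx\theta(\rho^2-GG^\top)^{-1}(\rho c_R\bar u+c_LG\bar v),\qquad v\approx\theta(\rho^2-G^\top G)^{-1}(\rho c_L\bar v+c_RG^\top\bar u).$$

The law of $G$ is invariant under rotations on both sides. For bounded vectors independent of $G$, concentration on the sphere therefore gives
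$$y^\top f(G^\top G)y'\approx\langle y,y'\rangle\int f\,d\mu_R,\qquad x^\top Gf(G^\top G)y\approx0 .$$
Here $\mu_R$ is the limiting spectral law of $G^\top G$, and $f$ is continuous near $[0,(1+\sqrt\beta)^2]$. The same holds for $GG^\top$.

This proves (R1), where the constants are identified by taking $x=\bar u$ and $y=\bar v$. It also proves (R2), with coefficients that are integrals of nonnegative functions. Taking $\bar u'=\bar u$ and $\bar v'=\bar v$ shows that they are at most $1$.

Let $\phi(\lambda)=\theta\rho c_L/(\rho^2-\lambda)$, and let $\tilde\phi$ be the same function for $\theta'$. Then $c_R=\int\phi\,d\mu_R$ and $A_R=\int\phi\tilde\phi\,d\mu_R$. Both functions are increasing, so Chebyshev's association inequality gives $A_R\ge c_Rc_R'$. Finally, (R3) follows from (5), (R1) and (3). ∎

Extend (1) to all $\ell\in\mathbb Z$. We track the signal vectors, the vectors $G_\ell v_i^\star$ and $G_\ell^\top u_i^\star$, and the singular vectors $u_{k,\ell},v_{k,\ell}$ of the outputs. On each side, the signal vectors and their images under the noise are asymptotically pairwise orthogonal. Also $\|G_\ell v_i^\star\|\to1$ and $\|G_\ell^\top u_i^\star\|\to\sqrt\beta$.

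Suppose that all inner products of tracked vectors up to worker $k-1$ have deterministic limits. Realize these limits by vectors in two real Hilbert spaces, one for each side. By stationarity, replacing round $\ell$ by round $\ell-1$ defines an orthogonal operator $L$ on each space. It fixes the signal vectors. Dropping the index of round $0$, the limit of $R_{k,0}$ is
$$R_k=W-\sum_{j<k}\rho_j\,Lu_j\otimes Lv_j,$$
where $\rho_j$ is the limit of $\|P_{j,\ell}\|$.

Call step $k$ *regular* if the top singular value of $R_k$ is simple and exceeds $\beta^{1/4}$. Its singular vectors $\bar u_k,\bar v_k$ are then finite combinations of signal vectors and vectors from earlier rounds. The same combinations approximate the top singular vectors of $R_{k,\ell}$, and we use them to fix the sign of $(u_{k,\ell},v_{k,\ell})$.

At a regular step, Lemma 7 extends the limits to worker $k$. For two vectors from different rounds, apply (R1) to the later one. If the later one is $G_\ell v_i^\star$ or $G_\ell^\top u_i^\star$, the limit is zero. Signal vectors count as earlier than all rounds. For two vectors from the same round, apply (R2) or (R3). Each use of a rule lowers the sum of the worker indices, so the process terminates. Below, "by the rules" refers to this induction.

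### B.2 Proof of Proposition 1

Let *family* $i$ initially consist of $u_i^\star,v_i^\star$ and their images under the noise. Whenever $\bar u_k,\bar v_k$ lie in the span of family $i$, add the outputs of worker $k$ to that family. By the rules, different families stay orthogonal. So $R_k$ is a direct sum of one block per family, and worker $k$ acts on the block of largest norm.

By induction, for $k\le q$ the block norms are $g(\sigma_i)$ for $i<k$ and $\sigma_i$ for $i\ge k$. Since $g$ decreases, the definition of $q$ makes $\sigma_k$ the unique largest. Theorem 6 and (4) give the proposition. ∎

**Reduction to one family.** After worker $q$, the unique largest block is the ghost of component $q$. Family $q$ obeys the same rules as the rank-one problem $W=\sigma u^\star\otimes v^\star$ with $\sigma=\sigma_q$. From now on we work in that problem and renumber the steps.

Let $D_k$ be the residual after the first worker and $k$ surplus workers, so that $D_0$ is the ghost. Let $(\theta_k,\bar u_k,\bar v_k)$ be its top singular triple. Let $\rho_ku_k\otimes v_k$, with $\rho_k=\rho(\theta_k)$, be the output of the worker that sees $D_k$. If the steps $k<s$ are regular and have $\theta_k\ge\theta_0$, then all $s$ surplus workers of the original problem act on family $q$, and
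$$\mathrm{err}_{q+s}=F+\|D_s\|_F^2.\tag{6}$$

Put $U=-L$ on the left space and $V=L$ on the right space. Then $Uu^\star=-u^\star$, $Vv^\star=v^\star$, and
$$D_{k+1}=D_k+\rho_k\,Uu_k\otimes Vv_k=D_k+\theta_k\,U\bar u_k\otimes V\bar v_k+E_k.\tag{7}$$
By (4), $\|E_k\|_F\le3$ if $\theta_k\ge1$, and $\|D_0\|_F\le3$ if $\sigma\ge1$. If $\theta_k\ge1$, we also have $\rho_k\le2\theta_k$ and hence $\theta_{k+1}\le3\theta_k$.

Write $e=G_0v^\star$ and $e'=G_0^\top u^\star$. The vectors $U^ie$, $i\in\mathbb Z$, are orthonormal. First-order perturbation of the top singular triple gives
$$\operatorname{top}(W+G)=W+Gv^\star\otimes v^\star+u^\star\otimes G^\top u^\star-\langle u^\star,Gv^\star\rangle u^\star\otimes v^\star+O(\|G\|^2/\sigma).$$
Since $\langle u^\star,Gv^\star\rangle\approx0$,
$$D_0=D_0^\infty+O(1/\sigma),\qquad D_0^\infty=Ue\otimes v^\star-u^\star\otimes Ve'.\tag{8}$$
The *strong-signal orbit* is obtained by running the surplus workers from the matrices that represent $D_0^\infty$. Section B.1 and equation (7) apply to it as well.

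### B.3 Supporting Lemmas

Define
$$a_k=\|U\bar u_k-\bar u_k\|,\qquad b_k=\|V\bar v_k-\bar v_k\|,\qquad\gamma_k=\langle\bar v_k,v^\star\rangle,$$
with signs chosen so that $\gamma_k\ge0$. Let $\nu_k$ be the second singular value of $D_k$ divided by $\theta_k$. Put
$$\chi_k=\max\{a_k,\ \nu_k,\ \sqrt{1-\gamma_k},\ \theta_k^{-1/2}\},\qquad\omega_k=b_k+\|\bar v_{k+1}-\bar v_k\|.$$
When $\chi_k$ is small, the residual is large and nearly of rank one. Its right vector is close to $v^\star$, and its left vector nearly changes sign each round.

**Lemma 8 (Stability of the aligned state).** There are absolute constants $\delta_0,C$ with the following property. Suppose that the steps before $k_0$ are regular and that $\chi_{k_0}\le\delta\le\delta_0$. Then every step $k\ge k_0$ is regular, with $\chi_k\le C\delta$ and $\theta_{k+1}\ge\frac32\theta_k$. Moreover, $\sum_{k\ge k_0}\omega_k^2\le C\delta^2$.

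*Proof.* *Step 1 (One worker).* Suppose that $\chi_k\le\delta_1$, a small absolute constant. Then step $k$ is regular. Drop the index $k$ and mark step $k+1$ by a prime. Set
$$N=D/\theta-\bar u\otimes\bar v,\qquad\alpha=\|Nv^\star\|,\qquad u^\pm=\tfrac12(\bar u\pm U\bar u),\qquad v^\pm=\tfrac12(\bar v\pm V\bar v).$$
Since $\|\bar v-v^\star\|\le\sqrt2\chi$ and $N\bar v=0$, we have $b\le3\chi$ and $\alpha\le2\chi^2$. By (7),
$$H:=D'/\theta=2u^+\otimes v^++\Xi,\qquad\Xi=2u^-\otimes v^-+N+E/\theta .$$
Using $v^+\perp v^-$ and $Nv^+=-Nv^-$, we get
$$\|\Xi\|\le ab/2+\nu+3/\theta,\qquad\|\Xi v^+\|\le\nu b/2+3/\theta .$$

Let $\hat u,\hat v$ be the normalizations of $u^+,v^+$. Put $\lambda=2\|u^+\|\|v^+\|$, $\lambda'=\theta'/\theta$ and
$$\eta=\nu b+\nu^2+a^2b^2+1/\theta .$$
Wedin's bound gives $\|\bar v'-\hat v\|\le C\|\Xi\|$. Hence $\|\Xi\bar v'\|\le C\eta$, $1-\langle\hat v,\bar v'\rangle\le C\eta$, and $\omega\le C(b+\nu+1/\theta)$. The identity $\lambda'\bar u'=\lambda\langle\hat v,\bar v'\rangle\hat u+\Xi\bar v'$ now yields
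$$|\lambda'-\lambda|+\|\bar u'-\hat u\|\le C\eta .$$
In particular, $\lambda'\ge3/2$.

Let $T=|1-z|^2/4$, where $z$ is distributed according to the spectral measure of $U$ at $\bar u$. Then
$$\|(I-U)\hat u\|^2=\frac{4\,\mathbb E[T(1-T)]}{\mathbb E[1-T]}\le4\,\mathbb ET=a^2 .$$
Together with Weyl's bound, this gives
$$a'\le a+C\eta,\qquad\nu'\le\tfrac23\nu+ab+2/\theta.\tag{9}$$

Because $V$ fixes $v^\star$, we have $Hv^\star=2\gamma u^++Nv^\star+Ev^\star/\theta$. The component of this vector along $\bar u'$ is $\lambda'\gamma'$, and its orthogonal part has norm $\lambda'\alpha'$. Since $1/\|v^+\|\ge1+b^2/8$,
$$\alpha'\le\tfrac23\alpha+C\eta,\qquad\gamma'\ge\frac{\gamma}{\|v^+\|}-C(\alpha+\eta)\ge\gamma+\frac{b^2}{10}-C(\alpha+\eta).\tag{10}$$
The constants $C$ do not grow when $\delta_1$ is reduced.

*Step 2 (Summation).* Suppose that $\chi_k\le\delta_1$ for $k_0\le k\le K$. Sum over this range, and let $S^2=\sum b_k^2$. Geometric growth gives $\sum1/\theta_k\le3\delta^2$. By (9), the $\ell^2$ norm of $(\nu_{k_0},\dots,\nu_{K+1})$ is at most $C(\delta+\delta_1S)$. Cauchy–Schwarz and the first part of (10) then give
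$$\sum(\eta_k+\alpha_k)\le C(\delta^2+\delta S+\delta_1S^2).$$
Sum the second part of (10) and use $\gamma_{K+1}-\gamma_{k_0}\le\delta^2$. This gives $S^2\le C(\delta^2+\delta S+\delta_1S^2)$.

Fix $\delta_1$ small enough to absorb the last term. Then $S\le C\delta$ and $\sum(\eta_k+\alpha_k)\le C\delta^2$. By (9) and (10), $\chi_{K+1}\le C\delta$ and $\sum\omega_k^2\le C\delta^2$. Choosing $\delta_0\le\delta_1/C$ closes the induction on $K$. ∎

For the next lemma, set
$$w_k=\theta_k\bar u_k,\qquad M_k=\sum_{i\in\mathbb Z}\langle w_k,U^ie\rangle,\qquad y_{jk}=\langle V\bar v_j,\bar v_k\rangle,$$
$$\Delta_k=(3/4)^k+\sum_{0\le j<k}2^{j-k}(1-y_{jk}).$$
We have $1-y_{jk}=\frac12\|V\bar v_j-\bar v_k\|^2\le(k-j)\sum_{j\le p<k}\omega_p^2$. Therefore $\Delta_k\le(3/4)^k+C\sum_{p<k}(3/4)^{k-p}\omega_p^2$. Since $\omega_p\le4$ always, in the setting of Lemma 8 we obtain
$$\sum_{k\ge K}\Delta_k\le C\delta^2+C(3/4)^{K-k_0}\qquad(K\ge k_0).\tag{11}$$

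**Lemma 9 (Binomial envelope).** Suppose that all steps are regular, all $\theta_k\ge1$, and $\|D_0\|_F\le3$. Let $\Pi$ project onto the orthogonal complement of $u^\star$. The following hold with absolute constants.

- (a) $\|\Pi w_k\|\le C2^k(k+1)^{-1/4}$.
- (b) If $M_k\ge\mu2^k$ with $\mu>0$, then $\theta_k\ge c\mu^{3/2}2^k(k+1)^{-1/4}$.
- (c) For $k\ge K$, $|2^{-k}M_k-2^{-K}M_K|\le C\sum_{i\ge K}\Delta_i$.

*Proof.* Sum (7) and apply the result to $\bar v_k$:
$$w_k=\sum_{0\le j<k}y_{jk}Uw_j+f_k,\qquad f_k=\Big(D_0+\sum_{j<k}E_j\Big)\bar v_k,\qquad\|f_k\|\le3(k+1).\tag{12}$$
Iterating gives $w_k=\sum_{j\le k}p_{jk}(U)f_j$. The coefficient of $z^i$ in $p_{jk}$ is a sum of products of $y$'s over the increasing paths from $j$ to $k$ with $i$ steps. Its modulus is thus at most $\binom{k-j}{i}$.

The vector $f_j$ is a combination of $u^\star$ and tracked vectors that depend only on $G_{-1},\dots,G_{-j-1}$. Two tracked left vectors that depend on disjoint sets of batches are orthogonal after applying $\Pi$. Indeed, they are independent, and the law of each is invariant under the rotations of $\mathbb R^m$ that fix $u^\star$. Consequently:

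- $\langle\Pi f_j,U^i\Pi f_j\rangle=0$ for $|i|>j$;
- $\langle f_j,U^ie\rangle=0$ unless $1\le i\le j+1$.

(a) By the first fact and $\sum_i\binom pi^2\le4^p/\sqrt{p+1}$,
$$\|p_{jk}(U)\Pi f_j\|\le\sqrt{2j+1}\,\|f_j\|\,2^{k-j}(k-j+1)^{-1/4}.$$
Summing over $j$ proves (a).

(b) By the second fact, $\sum_i|\langle f_j,U^ie\rangle|\le3(j+1)^{3/2}$. Write $w_k(i)=\langle w_k,U^ie\rangle$. The binomial bound on the coefficients gives $\sum_i|w_k(i)|\le C2^k$ and
$$\sum_i|i-k/2|\,|w_k(i)|\le C\sum_{j\le k}(j+1)^{3/2}2^{k-j}(\sqrt k+j+1)\le C2^k\sqrt{k+1}.$$
So there is a window of at most $C\sqrt{k+1}/\mu$ indices on which the $w_k(i)$ sum to at least $\mu2^{k-1}$. Cauchy–Schwarz and Bessel's inequality prove (b).

(c) By (12), $M_k=\sum_{j<k}y_{jk}M_j+O((k+1)^{3/2})$, and we have just seen that $|M_j|\le C2^j$. Put $\bar M_k=2^{-k}\sum_{j<k}M_j$. Then
$$2^{-k}M_k=\bar M_k+O(\Delta_k),\qquad\bar M_{k+1}=\tfrac12(\bar M_k+2^{-k}M_k)=\bar M_k+O(\Delta_k).$$
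Summing proves (c). ∎

**Lemma 10 (The strong-signal orbit aligns).** Let $\beta\in(0,1)$. Every step of the strong-signal orbit is regular, with $\theta_0=1$ and $\theta_k\ge\sqrt2$ for $k\ge1$. Moreover, $\chi_k\to0$, and $M_k\ge\mu2^k$ for all $k$ and some $\mu=\mu(\beta)>0$.

*Proof.* Constants in this proof may depend on $\beta$. Set $u_{-1}=e$, $v_{-1}=v^\star$ and $\rho_{-1}=1$, so that
$$D_k=\sum_{j=-1}^{k-1}\rho_j\,Uu_j\otimes Vv_j\ -\ u^\star\otimes Ve'.\tag{13}$$

*Step 1 (Positivity).* We prove regularity by induction, together with two properties of the vectors with $j\ge-1$ and $i\in\mathbb Z$.

- The vectors $U^iu_j$ have pairwise nonnegative inner products and are orthogonal to $u^\star$.
- The vectors $V^iv_j$ have positive inner product with $v^\star$ and are orthogonal to all shifts of $e'$. Their projections onto the orthogonal complement of $v^\star$ have pairwise nonnegative inner products.

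Both hold for $j=-1$. Assume them for $j<k$. The last term of (13) is then a separate block of norm $\sqrt\beta<1$. The sum has norm at least $\langle Ue,D_kv^\star\rangle\ge1$.

Let $\mathcal X$ and $\mathcal Y$ be the Gram matrices of the $Uu_j$ and the $Vv_j$, and let $\Lambda=\operatorname{diag}(\rho_j)$. The nonzero squared singular values of the sum are the nonzero eigenvalues of $\Lambda\mathcal X\Lambda\mathcal Y$, with multiplicity. This matrix has positive entries, because $\mathcal Y$ does and $\mathcal X$ is nonnegative with unit diagonal. By the Perron–Frobenius theorem, $\theta_k$ is simple, and $\bar v_k$ is a positive combination of the $Vv_j$. Then $\bar u_k=D_k\bar v_k/\theta_k$ is a positive combination of the $Uu_j$.

All coefficients in Lemma 7 are nonnegative, so the two properties extend to $j=k$ by the rules. For right vectors of the same round, this uses $A_R\ge c_Rc_R'$, which gives
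$$\langle v_k,v_j\rangle\ge c_R(\theta_k)c_R(\theta_j)\gamma_k\gamma_j=\langle v_k,v^\star\rangle\langle v_j,v^\star\rangle\qquad(0\le j\le k).$$

*Step 2 (Exponential growth).* Positivity gives $\theta_{k+1}\ge\langle Uu_k,D_{k+1}Vv_k\rangle\ge\rho_k$. Hence $\theta_k^2\ge1+(1+\beta)k$.

The unit vector $\bar v_k$ is a positive combination of unit vectors, so its coefficients sum to at least $1$. Thus $\gamma_k\ge\min_{j<k}\langle v_j,v^\star\rangle$, and by (R1) and induction,
$$\langle v_k,v^\star\rangle=c_R(\theta_k)\gamma_k\ge\prod_{j=0}^kc_R(\theta_j).$$
For $\theta\ge1$ we have $c_R(\theta)\ge c_R(1)>0$ and $1-c_R(\theta)^2\le\beta\theta^{-2}+\beta\theta^{-4}$. Therefore
$$\langle v_k,v^\star\rangle^2\ge c(k+1)^{-\beta/(1+\beta)}\ge c(k+1)^{-1/2}.$$

Let $h_k=D_kv^\star$. Then $h_{k+1}=h_k+\rho_k\langle v_k,v^\star\rangle Uu_k$ and $\gamma_k\theta_k\le\|h_k\|\le\theta_k\le\rho_k$. By positivity,
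$$\|h_{k+1}\|^2\ge\big(1+\langle v_k,v^\star\rangle^2\big)\|h_k\|^2.\tag{14}$$
It follows that $\theta_k\ge\exp(c\sqrt k)$, so $\sum_k1/\theta_k<\infty$. Hence $\kappa=\prod_{j\ge0}c_R(\theta_j)$ is positive, and $\gamma_k\ge\langle v_k,v^\star\rangle\ge\kappa$ for all $k$. Using (14) again,
$$\theta_j/\theta_k\le\kappa^{-1}(1+\kappa^2)^{-(k-j)/2}\qquad(0\le j\le k).\tag{15}$$

*Step 3 (The right vectors converge).* Define
$$\xi_k=\frac{v_k}{\langle v_k,v^\star\rangle}-v^\star,\qquad\zeta_k=\frac{v_k-c_R(\theta_k)\bar v_k}{\langle v_k,v^\star\rangle},\qquad\pi_{jk}=\frac{\rho_j\langle Uu_j,\bar u_k\rangle\langle v_j,v^\star\rangle}{\theta_k\gamma_k}.$$
The equation $\theta_k\bar v_k=D_k^\top\bar u_k$ shows that $(\pi_{jk})_{-1\le j<k}$ is a probability vector, and that
$$\xi_k=\zeta_k+\sum_{j<k}\pi_{jk}V\xi_j,\qquad\xi_{-1}=0 .$$
For fixed $j$, we have $\pi_{jk}\to0$ as $k\to\infty$. The equation $\theta_k\bar u_k=D_k\bar v_k$ and positivity give $\langle Uu_j,\bar u_k\rangle\ge\kappa^2\rho_j/\theta_k$. Since $\theta_{k+1}\le3\theta_k$, both $\pi_{k-1,k}$ and $\pi_{k-2,k}$ are at least $\kappa^3/81$ for $k\ge2$.

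Solving the recursion gives $\xi_k=\sum_{0\le j\le k}\psi_{jk}(V)\zeta_j$, where
$$\psi_{jj}=1,\qquad\psi_{jk}(z)=z\sum_{j\le i<k}\pi_{ik}\psi_{ji}(z).$$
These polynomials have modulus at most $1$ on the unit circle. Fix $j$ and a point $z\ne1$ on the circle. For $k\ge j+2$,
$$\psi_{jk}(z)=\sum_{j\le i\le k-2}\big(z\pi_{ik}+z^2\pi_{k-1,k}\pi_{i,k-1}\big)\psi_{ji}(z).$$
At $i=k-2$, the two terms in parentheses have different phases and moduli bounded below. So the moduli of all the coefficients sum to at most $1-c(z)$, with $c(z)>0$. For each fixed $i$, the coefficient tends to zero. Hence
$$\limsup_k|\psi_{jk}(z)|\le(1-c(z))\limsup_k|\psi_{jk}(z)|,$$
which forces $\psi_{jk}(z)\to0$.

By (R1), $\zeta_j$ is orthogonal to $v^\star$ and to all vectors from earlier rounds. Its shifts are therefore pairwise orthogonal, and
$$\|\xi_k\|\le\sum_{j\le k}\|\zeta_j\|\,\|\psi_{jk}\|_{L^2},$$
where $L^2$ refers to the uniform measure on the circle. The norms $\|\zeta_j\|\le C/\theta_j$ are summable. Dominated convergence gives $\xi_k\to0$, and hence $\gamma_k\to1$.

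*Step 4 (The left vectors align).* By (13), (15) and Step 3,
$$\|D_k-h_k\otimes v^\star\|\le1+\sum_{j<k}\rho_j\|\xi_j\|=o(\theta_k).$$
Thus $\nu_k\to0$. Also $h_k=\theta_k\bar u_k+o(\theta_k)$, so (7) gives $h_{k+1}=(I+U)h_k+o(\theta_k)$. For each fixed $p\ge1$, it follows that $h_{k+p}=(I+U)^ph_k+o(\theta_k)$.

Positivity gives $\|(I+U)^ph_k\|^2\ge\binom{2p}{p}\|h_k\|^2$. The spectral theorem gives $\|(I-U)(I+U)^p\|\le C2^p/\sqrt p$. Therefore $\limsup_ka_k\le Cp^{-1/4}$ for every $p$. This proves $\chi_k\to0$.

*Step 5 (Lower bound on $M_k$).* By Lemma 8 and (11), $\sum_k\Delta_k<\infty$. By (R1) and positivity, $\sum_i\langle u_j,U^ie\rangle\ge c_L(\theta_j)M_j/\theta_j$ for $j\ge0$. Apply (13) to $\bar v_k$ and use $\rho c_L\ge\theta c_R$ from (3). We obtain $M_0=1$ and
$$M_k\ge\sum_{0\le j<k}\tilde y_{jk}M_j,\qquad\tilde y_{jk}=c_R(\theta_j)\langle Vv_j,\bar v_k\rangle\in[\kappa^3,1].$$
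Since $\|v_j-\bar v_j\|\le C/\theta_j$, we have $-\log\tilde y_{jk}\le C(1-y_{jk}+1/\theta_j)$.

For $k\ge1$, the number $M_k$ is at least the sum of the products of $\tilde y$ along the $2^{k-1}$ increasing paths from $0$ to $k$. A uniformly random path contains the step $(j,i)$ with probability at most $2^{j-i+1}$. By Jensen's inequality,
$$M_k\ge2^{k-1}\exp\Big(-C\sum_i\Delta_i-C\sum_j1/\theta_j\Big).$$
Both series converge. ∎

### B.4 Proof of Theorem 2

*Step 1 (Two reference orbits).* First fix $\beta$ and let $\sigma\to\infty$. Run the true process and the strong-signal process on the same noise matrices. By (8), their initial residuals differ by $O(1/\sigma)$, up to a term that vanishes in probability. By Lemma 10 and Theorem 6, each step of the strong-signal process has a positive limiting singular gap, both before and after the noise is added.

Weyl's and Wedin's bounds now apply inductively. For each fixed $k$, the true orbit is regular through step $k$ once $\sigma$ is large. Its values $\theta_k,\chi_k,M_k$ converge to those of the strong-signal orbit.

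Next let $\beta\to0$, uniformly over $\sigma\ge1$. An output with right singular vector $v$ equals $(R+G)v\otimes v$. For $\theta\ge1/2$ and small $\beta$, we have $\|v-\bar v\|\le C\sqrt\beta/\theta$ in the limit. Applied to the first worker, this gives $D_0=Ue\otimes v^\star+O(\sqrt\beta)$.

Suppose that $D_k=h\otimes v^\star+O_k(\sqrt\beta)$, with $1\le\|h\|\le C_k$. Then step $k$ is regular for small $\beta$, and its output is $(h+e)\otimes v^\star+O_k(\sqrt\beta)$. By induction,
$$D_k=\big((I+U)^{k+1}-I\big)e\otimes v^\star+O_k(\sqrt\beta).$$
The limiting values are $\theta_k^2=\binom{2k+2}{k+1}-1$, $M_k=2^{k+1}-1$, $\nu_k=0$ and $\gamma_k=1$. The bound on $\|(I-U)(I+U)^{k+1}\|$ used above gives $a_k=O((k+1)^{-1/4})$.

In both regimes, then, $(\theta_k,\chi_k,M_k)$ converges for each fixed $k$ to reference values that satisfy
$$\theta_0^\circ=1,\qquad\theta_k^\circ\ge\sqrt2\ \ (k\ge1),\qquad\chi_k^\circ\to0,\qquad M_k^\circ\ge\mu2^k$$
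for some $\mu>0$.

*Step 2 (All $k$ at once).* Choose $\delta\le\delta_0$ small in terms of $\mu$. Then choose $k_0\ge1$ with $\chi^\circ_{k_0}\le\delta/2$, and finally $K\ge k_0$ large. By (11), these choices can be made so that the bound in Lemma 9(c) is at most $\mu/4$ for every orbit with $\chi_{k_0}\le\delta$. We also make the bound $C\delta$ in Lemma 8 at most $1$.

Take $\sigma$ large enough, or $\beta$ small enough, that the orbit is regular through step $K$ and
$$\chi_{k_0}\le\delta,\qquad M_K\ge\mu2^{K-1},\qquad\theta_k>\theta_0\quad(1\le k\le K).$$
By Lemma 8, all steps are regular and $\theta_k\ge\theta_0=g(\sigma)>1$ for all $k$. Every surplus worker therefore acts on family $q$. This proves part 2 of the theorem, and it shows that (6) holds for all $s$.

*Step 3 (The rate).* By Lemma 9(c), $M_k\ge\mu2^{k-2}$ for $k\ge K$, so Lemma 9(b) bounds $\theta_k$ from below. Since $Uu^\star=-u^\star$, we have $|\langle\bar u_k,u^\star\rangle|\le a_k/2\le1/2$ for $k\ge K$. Hence $\theta_k\le2\|\Pi w_k\|$, and Lemma 9(a) bounds $\theta_k$ from above. For $k<K$ we have $1\le\theta_k\le3^{k+1}$. Altogether,
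$$c\,2^k(k+1)^{-1/4}\le\theta_k\le C\,2^k(k+1)^{-1/4}\qquad(k\ge0),\tag{16}$$
with constants that depend only on $\beta$. Finally,
$$\theta_s\le\|D_s\|_F\le3+2\sum_{k<s}\theta_k .$$
Together with (6) and (16), this proves part 1. ∎

### B.5 Proof of Corollary 3

Let $s$ be the first index with $\theta_s>\sigma_1$. By (16), it has the stated size. In the process without projection, each of the first $q+s$ workers sees a residual of limiting norm at most $\sigma_1$. Its output thus has limiting norm at most $\rho(\sigma_1)$. This is less than $2\sigma_1$, because $\sigma_1\ge1$ and $\beta<1$.

The adapter in a given round depends on finitely many outputs. With probability tending to one, the projection changes none of them. The spectral norm of the error then tends to $\theta_s>\sigma_1=\|W\|$. ∎

### B.6 Proof of Theorem 4

Here $\rho(\theta)=\theta+1/\theta$ and $c_L^2=c_R^2=1-\theta^{-2}$. All limits below are as $\sigma\to\infty$. We prove by induction that, for large $\sigma$, step $k$ is regular and:

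- $\rho_k\to x_k$;
- $u_k$ is asymptotically orthogonal to $u^\star$, to each $U^ie$, and to $u_0,\dots,u_{k-1}$;
- $v_k$ is asymptotically orthogonal to $v^\star$, to each $V^ie'$, and to $v_0,\dots,v_{k-1}$.

Step $0$ is regular by Appendix A, and $\theta_0=g(\sigma)\to1$. So $\rho_0\to2$ and $c_L(\theta_0)=c_R(\theta_0)\to0$. Rules (R1) and (R3) give the claims for $k=0$.

Assume the claims below $k$. By (7) and (8), the singular values of $D_k$ tend to $1,1,x_0,\dots,x_{k-1}$. Hence step $k$ is regular, $\theta_k\to x_{k-1}\ge2$, and
$$(\bar u_k,\bar v_k)=\pm(Uu_{k-1},Vv_{k-1})+o(1).$$
Rules (R1) and (R3) give the orthogonality to $u^\star,v^\star$ and to the shifts of $e,e'$.

For $1\le j<k$, we have $\langle\bar u_k,\bar u_j\rangle=\pm\langle u_{k-1},u_{j-1}\rangle+o(1)\to0$. The limit is also zero for $j=0$, because $\bar u_0$ approaches the span of $u^\star$ and $Ue$. The right vectors behave in the same way. Rule (R2), whose coefficients are at most $1$, completes the induction.

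Now (6) gives the limit $2+\sum_{k<s}x_k^2$. Since $x_{k+1}^2=x_k^2+2+x_k^{-2}$, we have $x_k^2=2k+O(\log(k+2))$, which gives the asymptotic form. ∎

### B.7 Proof of Theorem 5

We return to the indexing of (1). Put $S_{k,\ell}=(-1)^\ell(R_{k+1,\ell}+G_\ell)$. Then
$$S_{0,\ell}=(-1)^\ell(W+G_\ell),\qquad S_{k+1,\ell}=S_{k,\ell}+\operatorname{top}(S_{k,\ell-1}),$$
and $\mathbb E\|S_{r,0}\|_F^2=\mathbb E\,\mathrm{Err}_r+d$. By stationarity and the triangle inequality, the $L^2$ norm at most doubles at each step. This gives the upper bound.

For the lower bound, fix a rank-1 matrix $J$ of norm $1$. With $\|\cdot\|_*$ the nuclear norm, define
$$\Phi(S)=\|S\|_*-\langle S,J\rangle .$$
This function is nonnegative and subadditive. If $N=S-\operatorname{top}(S)$, then
$$\langle N,J\rangle\le\|N\|_*=\|S\|_*-\|S\|\le\Phi(S).$$
Consequently,
$$\Phi(\operatorname{top}S)\le\Phi(S),\qquad\langle\operatorname{top}S,J\rangle\ge\langle S,J\rangle-\Phi(S).$$
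Let $\Psi_{k,\ell}=\langle S_{k,\ell},J\rangle-(r-k)\Phi(S_{k,\ell})$. The last two inequalities give $\Psi_{k+1,\ell}\ge\Psi_{k,\ell}+\Psi_{k,\ell-1}$ for $k<r$. Therefore
$$\|S_{r,0}\|_F\ge\Psi_{r,0}\ge\sum_{i=0}^r\binom ri\Psi_{0,-i}.\tag{17}$$

Call $i$ *central* if $|i-r/2|\le\sqrt{r\log r}$. Consider the event that $\|S_{0,-i}-J\|_*\le1/(8r)$ for all central $i$. These conditions are independent, and each has probability at least $(c/r)^{md}$. So the event has probability at least $\exp(-C\sqrt r\log^{3/2}r)$. On it, $\Psi_{0,-i}\ge1/2$ for all central $i$.

By Hoeffding's inequality, the other indices have total binomial weight at most $2^{r+1}/r^2$. Also $\mathbb E|\Psi_{0,-i}|\le Cr$. By Markov's inequality, their contribution to (17) is at least $-C2^r/r$ with probability at least $1/2$, independently of the central event.

For large $r$, the two events together give $\|S_{r,0}\|_F\ge2^r/4$. Hence $\mathbb E\|S_{r,0}\|_F^2\ge4^r\exp(-C\sqrt r\log^{3/2}r)$. Subtracting $d$ only changes the constant $C$. ∎
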